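# The Price of Layer-Specific Connections: Local Minimax Rates for Poisson Multilayer Latent Space Models with a Fixed Number of Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized multilayer latent space models give every layer its own connection matrix and its own degree effects. We ask what this flexibility costs when the $n$ nodes are fixed and the number of layers $T$ grows. We assume Poisson edges, bounded layer parameters, nondegenerate connection matrices, and latent dimensions with $\gamma=k_1k_2/(n-1)^2<1$. Outside a set of arbitrarily small measure, the minimax risk for the latent spaces over a neighborhood of radius $1/\log T$ is $T^{-1/2}e^{A_T}$, where $A_T\asymp(\log T)^{\gamma}(\log\log T)^{1-\gamma}$. Without degree effects, $A_T\asymp(\log\log T)^{2\gamma/(1-\gamma)}\log\log\log T$. Thus varying connection matrices rule out the parametric rate, and degree effects, which are harmless alone, enlarge the loss. A minimum distance estimator attains both rates and is root-$T$ consistent at rational latent spaces. Over a fixed open set of latent spaces, however, no estimator attains any polynomial rate uniformly.

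## 1 Introduction

Many multilayer networks grow by acquiring layers rather than nodes. Examples include shipments among a fixed group of countries, recorded by product, and messages within a team, recorded by day. Latent space models (Hoff et al., 2002) pool such layers through shared node positions, and let a connection matrix describe how the positions interact in each layer (Zhang et al., 2020; Arroyo et al., 2021).

Liu, Xu and Zhang (2026) combine layer-specific connection matrices with layer-varying degree effects and nonlinear links. Their unfolding and fusion method gives asymptotically normal latent positions when $T^{1+\epsilon}\ll n$, and a variant covers $n^{1+\epsilon}\ll T\ll n^{3-\epsilon}$. For undirected networks with unrestricted degree effects, Xie and Huang (2026) obtain an efficient one-step estimator when $T^2\log^2n\ll n$. These restrictions reflect the incidental parameter problem of Neyman and Scott (1948). In panel models, higher-order orthogonalization allows the number of strata to be any fixed power of their size (Bonhomme et al., 2026). None of these results gives a rate when $n$ is fixed.

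For counts, one might expect no restriction to be needed. Multiplicative Poisson effects disappear after conditioning on totals (Andersen, 1970; Hausman et al., 1984), and He et al. (2025) accommodate unrestricted degree effects in Poisson networks with a common interaction term. Connection matrices are different. For almost all latent positions, the sufficient statistic for a layer's parameters determines the whole layer, so conditioning leaves no information. This raises the question: *how accurately can the latent positions be learned from many small layers, and how much of the loss is due to each kind of layer parameter?*

We answer it for Poisson edges, fixed $n$, bounded layer parameters and nondegenerate connection matrices. Let $\gamma=k_1k_2/(n-1)^2<1$, and write the risk as $T^{-1/2}e^{A_T}$. The first row below is classical. The other two are our matching local minimax bounds, valid outside a set of latent spaces of arbitrarily small measure.

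| Varying across layers | Order of $A_T$ |
|---|---|
| Degree effects only | bounded |
| Connection matrices only | $(\log\log T)^{2\gamma/(1-\gamma)}\log\log\log T$ |
| Both | $(\log T)^{\gamma}(\log\log T)^{1-\gamma}$ |

A single intercept per layer is enough to move from the second row to the third. In the third row, the two unfolded models have exponents $k_1/(n-1)$ and $k_2/(n-1)$, and imposing both structures multiplies them. Localization is necessary: over any fixed open set, the minimax risk decays more slowly than every power of $T$.

The closest precedents concern panel data and deconvolution. Chamberlain (2010) showed that a common parameter in a binary panel can be identified and yet have zero information. Dhaene and Weidner (2023) construct approximate moment conditions when exact ones do not exist. Johnstone and Raimondo (2004) found deconvolution rates governed by Diophantine approximation. We know of no earlier rates of the present form for an incidental parameter problem.

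For the upper bounds, we replace exact ties of the sufficient statistic by near ties, which we locate using a theorem of Kleinbock and Margulis (1998). We then use a sampling argument in the style of Beurling (1989) to bound a modulus of continuity, as in Donoho and Liu (1991). Related estimates for polynomials on exponential curves are due to Coman and Poletsky (2010).

For the lower bounds, we match moments of Poisson mixtures, as in Wu and Yang (2016). Without degree effects, the matching uses a superoscillating product (Berry and Popescu, 2006). Its design is suggested by the logarithmic Markov inequality of Nevai and Totik (1986).

Section 2 introduces the model and the estimator, Section 3 states the rates, and Section 4 concludes. All proofs are in the Supplementary Material that follows.

### 1.1 Notation and preliminaries

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product. For a matrix $Y$ of nonnegative integers, let $|Y|=\sum y_{ij}$ and $Y!=\prod y_{ij}!$. Put
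$$J=I_n-n^{-1}\mathbf 1\mathbf 1^\top,\quad N=(n-1)^2,\quad q=k_1k_2,\quad \gamma=q/N,\quad L=\log T.$$
Let $\mathbb H$ be the $N$-dimensional space of $n\times n$ matrices with zero row and column sums, and let $\Gamma$ be its lattice of integer matrices. Unless stated otherwise, positive constants $c,C$ depend only on $n,k_1,k_2$ and the constants in Assumption 1.

## 2 Proposed Method

### 2.1 Poisson multilayer latent space model

We use the count-valued model of Liu et al. (2026). For $i,j\in[n]$, including $i=j$, and $t\in[T]$, the edges are independent with
$$y_{ijt}\sim\operatorname{Poisson}(e^{x_{ijt}}),\qquad X_t=(x_{ijt})_{i,j}=\Theta\Lambda_t\Phi^\top+\beta_t\mathbf 1^\top+\mathbf 1\alpha_t^\top .\tag{1}$$
The rows of $\Theta\in\mathbb R^{n\times k_1}$ and $\Phi\in\mathbb R^{n\times k_2}$ are the sender and receiver positions. Both matrices have orthonormal columns orthogonal to $\mathbf 1$. The layer parameters $(\Lambda_t,\alpha_t,\beta_t)$ are unknown and nonrandom.

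**Assumption 1.** The integers $n$ and $1\le k_1,k_2\le n-1$ are fixed, with $\gamma<1$. For fixed $B>0$ and $0<\kappa\le B^2/(20n^2)$:

1. $\|\Lambda_t\|,\ \|\alpha_t\|_\infty,\ \|\beta_t\|_\infty\le B$ for every $t$.
2. $T^{-1}\sum_t\Lambda_t\Lambda_t^\top\succeq\kappa I_{k_1}$ and $T^{-1}\sum_t\Lambda_t^\top\Lambda_t\succeq\kappa I_{k_2}$.

Let $\mathcal P_{\rm deg}$ be the set of all such parameters, and let $\mathcal P_0$ be the submodel with $\alpha_t=\beta_t=0$.

**Remark 1.** Two neighboring problems have the parametric rate. First, suppose that $\Lambda_t\equiv\Lambda$. Compare the event that a layer consists of the two edges $(i,j),(i',j')$ with the event that it consists of $(i,j'),(i',j)$. Their probability ratio is $\exp\{(\theta_i-\theta_{i'})^\top\Lambda(\phi_j-\phi_{j'})\}$, whatever the degree effects, so sample frequencies estimate $\Theta\Lambda\Phi^\top$ at rate $T^{-1/2}$. Second, with homoskedastic Gaussian edges, principal components of the unfoldings of $(JY_tJ)_t$ attain that rate even when all layer parameters vary.

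### 2.2 Identifiability

The positions are determined only up to rotation, so the target is the pair of latent spaces
$$\vartheta=(\Theta\Theta^\top,\Phi\Phi^\top).$$
It ranges over a product $\mathcal G$ of two Grassmannians, with rotation-invariant probability measure $\mu$. Let $d(\vartheta,\vartheta')$ be the sum of the Frobenius distances between the two components. For any $n\times n$ matrix $Z$, define
$$Z^\parallel=\Theta\Theta^\top Z\Phi\Phi^\top,\qquad Z^\perp=JZJ-Z^\parallel .$$
These projections split $\mathbb H$ into orthogonal subspaces $\mathcal L$ and $\mathcal L^\perp$, of dimensions $q$ and $N-q$.

Given $\vartheta$, the margins of $Y_t$ and the matrix $\Theta^\top Y_t\Phi$ are sufficient for the parameters of layer $t$. Two count matrices have the same sufficient statistic exactly when their difference lies in $\Gamma\cap\mathcal L^\perp$. This intersection is $\{0\}$ for almost every $\vartheta$, so the conditional likelihood is constant.

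Nevertheless, $\vartheta$ is determined by the average distribution of a layer,
$$p(Y)=T^{-1}\sum_t\Pr(Y_t=Y).$$

**Proposition 1.** *Under Assumption 1, for large $T$, any two parameters in $\mathcal P_{\rm deg}$ with $\|p-p'\|_{\ell^2}\le T^{-1/4}$ satisfy $d(\vartheta,\vartheta')\le T^{-c/\log\log T}$. If $p=p'$, then $\vartheta=\vartheta'$.*

### 2.3 Estimation

We apply the minimum distance method of Wolfowitz (1957). Let $\widehat p(Y)=T^{-1}\sum_t1\{Y_t=Y\}$. Choose a measurable minimizer of $\|\widehat p-p'\|_{\ell^2}$ over the compact model $\mathcal P_{\rm deg}$ or $\mathcal P_0$, and let $\widehat\vartheta$ be its pair of latent spaces.

Independence of the layers gives $\mathbb E\|\widehat p-p\|_{\ell^2}^2\le1/T$. The fitted distribution $p'$ therefore satisfies
$$\mathbb E\|p'-p\|_{\ell^2}^2\le4/T.\tag{2}$$
The estimator needs no preliminary knowledge of $\vartheta$. We make no claim about its computational cost.

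## 3 Theory

For a model $\mathcal P$ and a set $\mathcal O\subset\mathcal G$, let
$$R_T(\mathcal P,\mathcal O)=\inf_{\widetilde\vartheta}\ \sup\ \mathbb E\,d(\widetilde\vartheta,\vartheta'),$$
where the supremum is over parameters in $\mathcal P$ with $\vartheta'\in\mathcal O$. The *local minimax risk* $R_T(\mathcal P,\vartheta)$ is this quantity for the ball of radius $1/\log T$ around $\vartheta$.

### 3.1 Rates with layer-varying degree effects

**Theorem 1.** *Suppose Assumption 1 holds, and put $a_T=(\log T)^\gamma(\log\log T)^{1-\gamma}$. For every $\varepsilon>0$ there are $c_\varepsilon,C_\varepsilon>0$ such that, for every sufficiently large $T$,*
$$T^{-1/2}e^{c_\varepsilon a_T}\le R_T(\mathcal P_{\rm deg},\vartheta)\le T^{-1/2}e^{C_\varepsilon a_T}$$
*outside a set of $\mu$-measure at most $\varepsilon$, which may depend on $T$. Moreover, for almost every $\vartheta$,*
$$R_T(\mathcal P_{\rm deg},\vartheta)=T^{-1/2}\exp\{(\log T)^{\gamma+o(1)}\}.$$
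*The estimator $\widehat\vartheta$ attains the upper bounds.*

**Remark 2.** The loss exceeds every power of $\log T$. The lower bound uses only $\beta_t=0$ and $\alpha_t$ proportional to $\mathbf 1$. The same rate therefore holds for every class of bounded degree effects containing these intercepts, including the class of effects with a given positive rank bound.

**Remark 3.** Informally, layers with at most $m$ edges produce about $m^N$ values of $\Theta^\top Y\Phi$ in $\mathbb R^q$. Interpolating on these values requires degree $m^{1/\gamma}$, and amplifies a perturbation by a factor $\exp(Cm^{1/\gamma}\log m)$. While this factor is below $\sqrt T$, the layer parameters can conceal a change in $\vartheta$ from all such layers. The remaining layers have probability about $\exp(-cm\log m)$.

The mode-1 unfolding retains the sender space and places no restriction on the receivers. It corresponds to replacing $k_2$ by $n-1$ in (1). The receiver space is then known, and the second inequality in Assumption 1(2) is not needed. Let $R_T^{(1)}$ be the resulting local risk, define $R_T^{(2)}$ symmetrically, and write $R_T^{(12)}=R_T(\mathcal P_{\rm deg},\vartheta)$. Applying Theorem 1 to the three models gives the following comparison.

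**Corollary 1.** *Under Assumption 1 with $k_1,k_2<n-1$, put $\gamma_l=k_l/(n-1)$. For almost every $\vartheta$, the ratio $\log\log(\sqrt T R)/\log\log T$ tends to $\gamma_1$, $\gamma_2$ and $\gamma_1\gamma_2$ for $R=R_T^{(1)}$, $R_T^{(2)}$ and $R_T^{(12)}$, respectively.*

Thus, with $n$ fixed, relaxing the model to one unfolding worsens the minimax rate.

### 3.2 Rates without degree effects

**Theorem 2.** *Suppose Assumption 1 holds, and put $b_T=(\log\log T)^{2\gamma/(1-\gamma)}\log\log\log T$. With the same quantifiers as in Theorem 1,*
$$T^{-1/2}e^{c_\varepsilon b_T}\le R_T(\mathcal P_0,\vartheta)\le T^{-1/2}e^{C_\varepsilon b_T}.$$
*Moreover, for almost every $\vartheta$,*
$$R_T(\mathcal P_0,\vartheta)=T^{-1/2}\exp\{(\log\log T)^{2\gamma/(1-\gamma)+o(1)}\}.$$
*The estimator $\widehat\vartheta$, computed in $\mathcal P_0$, attains the upper bounds.*

**Remark 4.** For almost every $\vartheta$, this loss is below every positive power of $\log T$ if $\gamma<1/3$, and above every power if $\gamma>1/3$. It is far smaller than the loss in Theorem 1. An unknown intercept allows the perturbation in Remark 3 to be confined to layers with few edges. Without one, the perturbation must also remain small on larger layers, which limits how fast it can oscillate.

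### 3.3 Uniform rates and block models

Call $\vartheta$ *rational* if both latent spaces are spanned by integer vectors. Examples are block models with $k_1+1$ sender blocks and $k_2+1$ receiver blocks.

**Theorem 3.** *Suppose Assumption 1 holds, and let $\mathcal P$ be $\mathcal P_{\rm deg}$ or $\mathcal P_0$.*

*(a) For every nonempty open $\mathcal O\subset\mathcal G$ and all large $T$,*
$$T^{-C_{\mathcal O}\sqrt{\log\log\log T/\log\log T}}\le R_T(\mathcal P,\mathcal O)\le T^{-c/\log\log T}.$$

*(b) At every rational $\vartheta$, we have $\mathbb E\,d(\widehat\vartheta,\vartheta)\le C_\vartheta T^{-1/2}$, uniformly over the layer parameters.*

**Remark 5.** The two bounds in (a) do not match, but both are $T^{-o(1)}$. The lower bound comes from points very close to a rational point. Rational points are dense, which is why the neighborhoods in Theorems 1 and 2 must shrink.

## 4 Conclusions

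For Poisson networks on a fixed node set, under Assumption 1, layer-specific connection matrices rule out the parametric local minimax rate at almost every pair of latent spaces. We have determined the order of the logarithm of the loss, with and without degree effects.

The constants depend on $n$, and $\gamma$ is small for large networks. The results therefore describe the limits of the model, and do not conflict with normal approximations for $n\to\infty$. Open problems include closing the gap in Theorem 3(a) and attaining the local rates by a practical algorithm.

## Supplementary Material

Throughout, $T$ is sufficiently large and $\gamma'=(1+\gamma)/2$.

### S.1 Proof of Proposition 1

Put $\epsilon=d(\vartheta,\vartheta')$ and $\eta=\|p-p'\|_{\ell^2}$. Projections refer to $\vartheta$. Let $G$ place mass $T^{-1}\exp(-\sum_{ij}e^{x_{ijt}})$ at each $X_t$, and define $G'$ likewise. Since $|x_{ijt}|\le3B$, these masses lie in $[c/T,1/T]$. The entire function
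$$\Delta(Y)=\int e^{\langle X,Y\rangle}\,d(G'-G)(X)$$
equals $Y!\,(p'-p)(Y)$ at count matrices. At such matrices,
$$|\Delta(Y)|\le Y!\,\eta.\tag{3}$$

On the support of $G$ we have $X^\perp=0$. For $G'$,
$$\sup_{\operatorname{supp}G'}\|X^\perp\|\le C\epsilon,\qquad\int\|X^\perp\|^2dG'\ge c\epsilon^2.\tag{4}$$
To see the second inequality, note that $\|(X_t')^\perp\|\ge\|(I-\Theta\Theta^\top)\Theta'\Lambda_t'\|$. By Assumption 1(2), the mean square of the right side is at least $\kappa\|\Theta\Theta^\top-\Theta'\Theta'^\top\|^2/2$. The receiver space is treated symmetrically.

Write $\lambda_{ij}=e^{x_{ij}}$. On $[e^{-3B},e^{3B}]$,
$$\log\lambda=3B-\sum_{l=1}^k(1-e^{-3B}\lambda)^l/l+O(e^{-ck}).\tag{5}$$
Thus $\|X^\perp\|^2$ is within $Ce^{-ck}$ of a polynomial of degree $2k$ in the $\lambda_{ij}$, whose absolute coefficients sum to at most $C^k$. By (3) and (4),
$$c\epsilon^2\le Ce^{-ck}+C^k(2k)!\,\eta .$$
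Take $k=\lfloor L/(20\log L)\rfloor$ for the first assertion, and let $k\to\infty$ for the second. ∎

### S.2 Near ties of the sufficient statistic

Call $\vartheta$ *$(m,\delta)$-dense* if every point of $\mathbb H$ differs from a point of $\Gamma$ by some $V$ with $\|V^\parallel\|\le\delta$ and $\|V^\perp\|\le m/4$.

Call $\vartheta$ *$(m,\delta)$-separated* if any count matrices with $|Y|,|Y'|\le m$ satisfy either $JYJ=JY'J$ or $\|\Theta^\top(Y-Y')\Phi\|\ge\delta$.

For $\tau\ge1$, define
$$\|Z\|_\tau=\max\{\tau^{1-\gamma}\|Z^\parallel\|,\ \tau^{-\gamma}\|Z^\perp\|\},\qquad\varrho_\tau(\vartheta)=\min_{Z\in\Gamma\setminus\{0\}}\|Z\|_\tau .$$

**Lemma 1.** *Let $\tau\ge1$ and $0<\varrho\le1$.*

*(a) If $\varrho_\tau(\vartheta)\ge\varrho$, then $\vartheta$ is $(m,m/\tau)$-separated for $m=c\varrho\tau^\gamma$. Also, every point within distance $c/\tau$ of $\vartheta$ is $(m,m/\tau)$-dense for $m=C\varrho^{-N}\tau^\gamma$.*

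*(b) $\mu\{\varrho_\tau<\varrho\}\le C\varrho^c$. There is a constant $C_0$ such that almost every $\vartheta$ satisfies $\varrho_\tau(\vartheta)\ge(\log\tau)^{-C_0}$ for all large $\tau$.*

*Proof.* (a) The matrix $Z=n^2J(Y-Y')J$ lies in $\Gamma$ and has norm at most $2n^2m$. For $m=\varrho\tau^\gamma/(3n^2)$, either $Z=0$ or $\|Z^\parallel\|\ge\varrho\tau^{\gamma-1}$. This gives separation.

Moving $\vartheta$ by $c/\tau$ changes the norm $\|\cdot\|_\tau$ by at most a factor of two. Its unit ball has constant volume, because $(1-\gamma)q=\gamma(N-q)$. By Minkowski's second theorem, the last successive minimum of $\Gamma$ is at most $C\varrho^{1-N}$. The covering radius is at most $N/2$ times that minimum, which gives density.

(b) We use Theorem 5.2 of Kleinbock and Margulis (1998) in its polynomial case. Let $h$ be a polynomial map into $N\times N$ matrices, invertible on the $3^N$-fold dilate of a ball $\mathcal B$. Suppose that
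$$\sup_{x\in\mathcal B}\|h(x)v_1\wedge\dots\wedge h(x)v_j\|\ge\rho>0$$
for every $j$ and all linearly independent integer vectors $v_1,\dots,v_j$. Then the proportion of $x\in\mathcal B$ for which $h(x)\mathbb Z^N$ has a nonzero vector shorter than $\varrho$ is at most $C\varrho^c$. These constants depend only on $\rho$, the degree and the dimensions.

Identify $\mathbb H$ isometrically with $(n-1)\times(n-1)$ matrices through a basis of $\mathbf 1^\perp$, and fix a basis of $\Gamma$. For a pair $x=(A,A')$ of invertible matrices, let $\vartheta(x)$ be spanned by their first $k_1$ and $k_2$ columns. Set
$$h(x)Z=g_\tau(A^\top ZA'),$$
where $g_\tau$ multiplies the leading $k_1\times k_2$ block by $\tau^{1-\gamma}$ and the other entries by $\tau^{-\gamma}$. On a small ball $\mathcal B$ we have $\|h(x)Z\|\asymp\|Z\|_\tau$, uniformly in $\tau$.

Coordinates on the $j$th exterior power are indexed by sets $I$ of $j$ matrix entries. The map $g_\tau$ does not shrink a coordinate if at least $\gamma j$ elements of $I$ lie in the leading block. Let $\pi_+$ project onto these coordinates. We claim that
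$$w\mapsto\sup_{x\in\mathcal B}\|\pi_+\textstyle\bigwedge^j(A^\top\otimes A'^\top)w\|$$
is a norm. Suppose $w_I\ne0$. Random row and column permutations put on average $\gamma j$ elements of $I$ in the leading block, so some pair puts at least that many there. The polynomial inside the norm is therefore not identically zero, and cannot vanish on $\mathcal B$.

This proves the claim. Equivalence of norms and discreteness of $\bigwedge^j\Gamma$ now verify the hypothesis with $\rho$ independent of $\tau$. See Aka et al. (2018) for general criteria of this kind.

The map $x\mapsto\vartheta(x)$ is a submersion onto the compact space $\mathcal G$, so finitely many balls give the bound for $\mu$. The last assertion follows from the Borel–Cantelli lemma along $\tau=2^l$. ∎

### S.3 Upper bounds

Call a real point $s_0$ *$\delta$-flat* for a function $H$ if $\|H(s)-H(s_0)\|\le\|H(s_0)\|/4$ for all real $s$ within $\delta$ of $s_0$.

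**Lemma 2.** *Fix $b_0\ge1$. Let $H$ be a vector-valued entire function on $\mathbb C^q$ with $\|H(z)\|\le e^{L+b_0\|z\|}$ and $\|H(0)\|\ge e^{-L}$.*

*(a) If $2\le m\le L^{\gamma'}$, there is a $(cm\log L/L)$-flat point $s_0$ with $\|s_0\|\le m$ and $\|H(s_0)\|\ge\|H(0)\|$.*

*(b) If $2b_0\le a\le L$, there is a $c/(a\log L)$-flat point $s_0$ with $\|s_0\|\le2L$ and $\|H(s_0)\|\ge\|H(0)\|e^{a\|s_0\|}$.*

*Proof.* Let $w$ be subharmonic, with $w\le K$ on the closed unit disc and $w(x)\le K'|x|$ on $[-1,1]$, where $K,K'\ge0$. On the upper half disc, $w$ is dominated by the harmonic function
$$\frac{2K}\pi\arg\frac{1+z}{1-z}+\frac{2K'}\pi\Big\{\Big(\frac\pi2-\arg z\Big)\operatorname{Re}z+\operatorname{Im}z\,\log\frac1{|z|}\Big\},$$
which equals $K'|x|$ on the diameter and is at least $K$ on the arc. The lower half is symmetric, so
$$w(z)\le2K|z|+K'|z|\log(e/|z|).\tag{6}$$

(a) Let $M$ be the maximum of $\|H\|$ on the real ball of radius $m/2$. By Cauchy's estimate at radius $L$, the Taylor polynomial of degree $D=\lceil CL/\log L\rceil$ approximates $H$ on the complex ball of radius $2m$ within
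$$2e^{(1+b_0)L}(2m/L)^D\le e^{-L}\le M.$$
Apply Chebyshev's growth bound to this polynomial in each coordinate, starting from a cube inside the real ball. It follows that $\|H\|\le Me^K$ on the complex ball, with $K=CD$.

Let $s_0$ maximize $\|H(s)\|e^{-2K\|s\|^2/m^2}$ over real $\|s\|\le2m$. The maximum is at least $\max(\|H(0)\|,Me^{-K/2})$, whereas values with $\|s\|\ge m$ are at most $Me^{-K}$. Hence $\|s_0\|\le m$.

For a real unit vector $v$, the function
$$H(s_0+mzv)\exp\{-2K(2z\langle s_0,v\rangle/m+z^2)\}/\|H(s_0)\|$$
has norm at most $1$ on $[-1,1]$ and at most $e^{8K}$ on the unit disc. By (6), $\|H(s_0+mzv)\|\le C\|H(s_0)\|$ for $|z|\le1/K$. The Schwarz lemma gives flatness at radius $cm/K$.

(b) Let $s_0$ maximize $\|H(s)\|e^{-a\|s\|}$ over $\mathbb R^q$. Then $\|H(s_0)\|\ge\|H(0)\|e^{a\|s_0\|}$, which forces $\|s_0\|\le2L$. Apply (6) to $\log(\|H(s_0+Lzv)\|/\|H(s_0)\|)$, with $K=CL$ and $K'=aL$. This function is bounded above by a constant for $|z|\le1/(aL\log L)$, and the Schwarz lemma again applies. ∎

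**Proposition 2.** *Let $\vartheta$ be $(m,\delta)$-dense, with $2\le m\le L^{\gamma'}$. For a small constant $c_*$, suppose that $\delta\le c_*m\log L/L$ in $\mathcal P_{\rm deg}$, or that $\delta\le c_*/\log^2L$ in $\mathcal P_0$. Then, uniformly over the layer parameters,*
$$\mathbb E\,d(\widehat\vartheta,\vartheta)\le T^{-1/2}e^{Cm\log m}.$$

*Proof.* Use the notation of S.1, with primes denoting the fitted parameter. By (2), $\Pr(\eta>T^{-1/4})\le4T^{-1/2}$. It therefore suffices to prove $\epsilon\le\eta e^{Cm\log m}$ when $\eta\le T^{-1/4}$ and $\epsilon\ge T^{-1/2}$. In that case Proposition 1 gives
$$\epsilon e^{Cm}=o(1)\quad\text{for every fixed }C.\tag{7}$$

*Step 1: linearization.* Put $Y_0=\lceil4m\rceil\mathbf 1\mathbf 1^\top$ in $\mathcal P_{\rm deg}$, and $Y_0=0$ in $\mathcal P_0$. For $s\in\mathcal L$, define
$$h(s)=\Delta(Y_0+s),\qquad u(s)=\int X^\perp e^{\langle X,Y_0+s\rangle}dG'.$$
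Since $X^\perp=0$ under $G$, (4) gives, for $v\in\mathcal L^\perp$ with $\|v\|\le2m$,
$$\Delta(Y_0+s+v)=h(s)+\langle v,u(s)\rangle+O(\epsilon^2e^{C(m+\|s\|)}).\tag{8}$$

*Step 2: the linear term is not small.* Because $\epsilon$ is small, $X^\perp=EX^\parallel$ on the support of $G'$, for a linear map $E$ with $\|E\|\le C\epsilon$. By (4),
$$\langle E,\nabla u(0)\rangle=\int\|X^\perp\|^2e^{\langle X,Y_0\rangle}dG'\ge e^{-Cm}\epsilon^2.$$
Thus $\|\nabla u(0)\|\ge e^{-Cm}\epsilon$. The second derivatives of $u$ are at most $e^{Cm}\epsilon$ on the unit ball. Taylor's theorem gives a point $\|s_1\|\le1$ with $\|u(s_1)\|\ge e^{-Cm}\epsilon$.

*Step 3: passage to a lattice point.* Lemma 2 applies to $H(s)=(h(s_1+s),\,m\,u(s_1+s))$. Let $s_0$ be a $\delta$-flat point, to be chosen below, and put $s_*=s_1+s_0$. Choose $\|v_*\|\le m$ such that
$$|h(s_*)+\langle v_*,u(s_*)\rangle|=|h(s_*)|+m\|u(s_*)\|\ge\|H(s_0)\|.$$
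By density, there is $Z=s+v\in\Gamma$ with $\|s-s_*\|\le\delta$ and $\|v-v_*\|\le m/4$. Replacing $v_*$ by $v$ loses at most $\|H(s_0)\|/4$. Then replacing $s_*$ by $s$ loses at most $\sqrt{1+25/16}\,\|H(s_0)\|/4$. Hence (8) gives
$$\|H(s_0)\|/3\le|\Delta(Y_0+Z)|+\epsilon^2e^{C(m+\|s_0\|)}.\tag{9}$$

*Step 4: the model $\mathcal P_{\rm deg}$.* Take $s_0$ from Lemma 2(a). Then $\|Z\|\le4m$, so $Y_0+Z$ is a count matrix. By (3) and (9),
$$e^{-Cm}\epsilon\le\eta e^{Cm\log m}+\epsilon^2e^{Cm}.$$
The last term is absorbed by (7).

*Step 5: the model $\mathcal P_0$.* Here every $X$ lies in $\mathbb H$, so $\Delta(Z)=\Delta(Z+\max_{ij}|z_{ij}|\,\mathbf 1\mathbf 1^\top)$. Whenever $\|s_0\|\le2L$, (3) therefore gives
$$|\Delta(Z)|\le\eta\exp(Cm\log m+C_1\|s_0\|\log L).$$
Take $s_0$ from Lemma 2(b), with $a=C_1\log L$. Dividing (9) by $e^{a\|s_0\|}$ gives the same inequality as in Step 4. ∎

### S.4 Lower bounds

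We begin with three tools. Put $b=B/\sqrt{2q}$, and write $\widehat g(s)=\int e^{\langle x,s\rangle}g(x)\,dx$.

**Moment comparison.** Under each of $\vartheta$ and $\vartheta'$, draw the layer parameters independently from a prior. Our priors are supported on $[-b,b]^q$ for $\Lambda_t$, with one further coordinate if there is an intercept. Their densities are at least half the uniform density. Both second-moment matrices of $\Lambda_t$ then dominate $b^2I/6$, and $b^2/6>\kappa$. So Assumption 1 holds with probability tending to one.

Let $e_k$ be the largest absolute difference between the two prior moments $\mathbb E e^{\langle X,Y\rangle}$ over $|Y|=k$. Each mixture distribution satisfies
$$p(Y)=\sum_{W\ge Y}(-1)^{|W-Y|}\binom WY\frac{\mathbb E e^{\langle X,W\rangle}}{W!},\qquad p(Y)\ge \frac{c^{|Y|+1}}{Y!}.$$
The function $Y\mapsto\binom WY$ has squared norm at most $C^{|W|+1}W!$ in $\ell^2(1/p')$. The triangle inequality and $W!\ge|W|!\,n^{-2|W|}$ give
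$$\chi^2(p,p')^{1/2}\le\sum_{k\ge1}C^ke_k/\sqrt{k!}.\tag{10}$$
If this is $o(T^{-1/2})$, the two laws of the $T$ layers have total variation distance $o(1)$, even after conditioning on Assumption 1. Le Cam's two-point bound then gives risk at least $d(\vartheta,\vartheta')/5$.

Always $e_k\le C^k$. With $M=\lceil2L/\log L\rceil$, the terms $k>M$ in (10) therefore contribute at most $T^{-1+o(1)}$.

**Realizing a polynomial.** Fix a degree $D$ and a dimension $q'\le q+1$. Let $g_0$ be the density of a sum of $D+2$ independent uniform vectors on $[-b/(D+2),b/(D+2)]^{q'}$. Its derivatives of order $l\le D$ are bounded by $(CD)^{l+q'}$, and $1\le\widehat g_0(s)\le e^{C\|s\|}$ for real $s$.

For a real polynomial $P$ of degree at most $D$, put $g=P(-\partial)g_0$. Integration by parts and Cauchy's coefficient estimate give
$$\widehat g=P\,\widehat g_0,\qquad\|g\|_\infty\le C^D\max_{z\in\mathbb C^{q'},\,\|z\|_\infty\le D}|P(z)|.\tag{11}$$

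**Interpolation.** Suppose that $K(0)=1$ and $\sum_{j\ne i}|K(s_i-s_j)|\le1/2$ for every $i$. By diagonal dominance, any data at the points $s_i$ are interpolated by some $\sum_jc_jK(s-s_j)$, with $\max|c_j|$ at most twice the largest absolute datum. For $\delta$-separated points in $\mathbb R^q$, a volume argument gives
$$\sum_{j\ne i}\|s_i-s_j\|^{-2q}\le C\delta^{-2q}.\tag{12}$$

**Proposition 3.** *Let $\vartheta$ be $(m,\delta)$-separated, with $m\to\infty$. For a large constant $C_*$, we have $R_T(\mathcal P,\vartheta)\ge T^{-1/2}m^{m/8}/5$ for large $T$ in each of these cases:*

*(a) $\mathcal P=\mathcal P_{\rm deg}$, $m\le L^{\gamma'}$ and $\delta\ge C_*m\log L/L$.*

*(b) $\mathcal P=\mathcal P_0$, $m\le(\log L)^{O(1)}$ and $\delta\ge C_*/\log^2L$.*

*Proof.* We may decrease $\delta$ to its stated lower bound. Put $\epsilon=T^{-1/2}m^{m/8}=T^{-1/2+o(1)}$. Choose $\vartheta'$ at distance $\epsilon$ from $\vartheta$, with frames within $C\epsilon$ of $\Theta$ and $\Phi$. Write $S(Y)=\Theta^\top Y\Phi$.

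In (a), use $X=\Theta\Lambda\Phi^\top+a\mathbf 1\mathbf 1^\top$ with a prior on $(\Lambda,a)$. In (b), omit $a$. Under $\vartheta'$ the prior is uniform. Under $\vartheta$ it is the uniform density plus a function $g$, which we now construct.

Let $f(Y)$ be the moment $\mathbb E e^{\langle X,Y\rangle}$ under $\vartheta'$ minus that under $\vartheta$, when both priors are uniform. Then $f(0)=0$ and $|f(Y)|\le\epsilon C^{|Y|}$. The value $f(Y)$ depends only on $(JYJ,|Y|)$ in (a), and only on $JYJ$ in (b). For $|Y|\le m$, separation ensures that $S(Y)$ determines $JYJ$.

(a) Let $\mathsf T_D$ be the Chebyshev polynomial of odd degree $D$. The function
$$K(s)=\left\{\frac{\mathsf T_D(\|s\|/2m)}{D\|s\|/2m}\right\}^{2q}$$
is a polynomial in $s$. It satisfies $K(0)=1$ and $|K(s)|\le(2m/(D\|s\|))^{2q}$ for $\|s\|\le2m$. By (12), it is an interpolation kernel for some $D\le Cm/\delta=CL/(C_*\log L)$.

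Take $g_0$ for degree $2qD+M$. For each integer $0\le k\le m$, use $K$ to construct $P_k$ with
$$P_k(S(Y))=f(Y)/\widehat g_0(S(Y),k)\qquad(|Y|=k).$$
Let $\ell_0,\dots,\ell_M$ be the Lagrange polynomials on $\{0,\dots,M\}$. Apply (11) to $P(s,l)=\sum_{k\le m}P_k(s)\ell_k(l)$.

On the polydisc in (11), $|\ell_k|\le(CM)^M/\{k!(M-k)!\}\le C^M$. There, each translate of $K$ is at most $(CL)^{2qD}\le T^{1/8}$ when $C_*$ is large. Hence
$$\|g\|_\infty\le\epsilon T^{1/8+o(1)}=o(1),\qquad \int g=f(0)=0,$$
so the prior is valid.

By construction, $\widehat g(S(Y),|Y|)$ equals $f(Y)$ for $|Y|\le m$ and vanishes for $m<|Y|\le M$. Thus $e_k=0$ for $k\le m$, and $e_k\le\epsilon C^k$ for $m<k\le M$. The sum in (10) is at most $\epsilon C^mm^{-m/2}+T^{-1+o(1)}=o(T^{-1/2})$.

(b) We now need a kernel with controlled growth on all of $\mathbb R^q$. Put $r=\lfloor\frac14\log_2L\rfloor$ and
$$E(u)=\prod_{j=r+1}^{2r}(1+\mathrm iu2^{-j})^{2^j}.$$
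Its degree is at most $2\sqrt L$. For real $u$, taking logarithms factor by factor,
$$|\log E(u)-\mathrm iru|\le u^22^{-r},\qquad\log|E(u)|\le\sum_{j\in\mathbb Z}2^{j-1}\log(1+u^24^{-j})\le C|u|.\tag{13}$$

Fix a smooth probability density $\psi$ supported in the unit ball of $\mathbb R^q$. Its cosine transform $K_0$ satisfies $|K_0(s)|\le C\|s\|^{-2q}$. For a small constant $c_1$, define the polynomial
$$K(s)=\int\operatorname{Re}E(c_1r\langle\xi,s\rangle)\,\psi(\xi)\,d\xi .$$
For $k\ge2$ and $\|s\|\le2k$, we claim that
$$|K(s)|\le Ck^{k/4}.\tag{14}$$
If $k\le2^{r/3}$, the first bound in (13) shows that $K(s)$ is bounded. Otherwise $r\le3\log_2k$, and the second bound gives $|K(s)|\le\exp(Cc_1k\log k)$. This proves (14) for small $c_1$.

We have $K(0)=1$. By (13), $K(s)=K_0(c_1r^2s)+O(L^{-1/5})$ for $\|s\|\le2m$. There are only $(\log L)^{O(1)}$ points $S(Y)$ with $|Y|\le m$. By (12), $K$ is an interpolation kernel for them when $C_*$ is large.

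Take $g_0$ for degree $\lceil2\sqrt L\rceil$, interpolate $f(Y)/\widehat g_0(S(Y))$ at these points, and apply (11). This gives $\int g=0$ and $\|g\|_\infty\le\epsilon C^mL^{C\sqrt L}=o(1)$. Now $e_k=0$ for $k\le m$, while (14) gives $e_k\le\epsilon C^kk^{k/4}$ for $k>m$. The sum in (10) is at most $\epsilon C^mm^{-m/4}=o(T^{-1/2})$. ∎

### S.5 Proofs of Theorems 1 and 2

Choose a constant $\varrho$ for which the bound in Lemma 1(b) is at most $\varepsilon/2$. For each theorem we use two values of $\tau$, and discard those $\vartheta$ with $\varrho_\tau(\vartheta)<\varrho$ at either value.

For Theorem 1, take $\tau=L/(c_*\log L)$ for the upper bound and $\tau=L/(C_*\log L)$ for the lower bound. Lemma 1(a) supplies the hypotheses of Propositions 2 and 3. In both cases $m\asymp(L/\log L)^\gamma$, so $m\log m\asymp a_T$.

For Theorem 2, determine the two values of $\tau$ from
$$C\varrho^{-N}\tau^{\gamma-1}=c_*/\log^2L,\qquad c\varrho\,\tau^{\gamma-1}=C_*/\log^2L,$$
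with $c,C$ as in Lemma 1(a). In both cases $m\asymp(\log L)^{2\gamma/(1-\gamma)}$, so $m\log m\asymp b_T$.

In each theorem $\tau=o(L)$. Density therefore holds throughout the ball of radius $1/L$, as the upper bounds require.

For the almost-everywhere statements, repeat the argument with $\varrho=(\log L)^{-C_0-1}$ in Theorem 1 and $\varrho=(\log\log L)^{-C_0-1}$ in Theorem 2. By Lemma 1(b), almost every $\vartheta$ is retained for all large $T$. The values of $m$ change by at most powers of $\log L$ and $\log\log L$, respectively. ∎

### S.6 Proof of Theorem 3

(a) The upper bound follows from Proposition 1 and (2). It suffices to prove the lower bound in $\mathcal P_0$, and by symmetry we may assume $k_1<n-1$. Constants may now depend on $\mathcal O$.

Choose a rational point of $\mathcal O$, with frames whose columns are normalized integer vectors. Let $w$ be a unit vector orthogonal to $\mathbf 1$ and to the columns of $\Theta$. Define $\vartheta_\sigma$ by replacing the first column $\Theta_{\cdot1}$ with $\Theta_{\cdot1}+\sigma w$. Renormalizing this column rescales one row of $\Lambda$ by $\sqrt{1+\sigma^2}$, which our choice of $b$ permits. We compare $\vartheta_\sigma$ with $\vartheta_{\sigma(1+\rho)}$, where
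$$j=\big\lceil\sqrt{\log L/\log\log L}\,\big\rceil,\qquad\sigma=T^{-1/j},\qquad\rho=\exp(-C_2Mj\log j).$$
Both points lie in $\mathcal O$ for large $T$, and their distance is of order $\sigma\rho$.

Under $\vartheta_\sigma$, the coefficient of $\Lambda_{1l}$ in $\langle X,Y\rangle$ is $d_li+\sigma y$. Here $d_l\in(0,1]$ is fixed, $i$ is an integer with $|d_li|\le|Y|$, and $y=w^\top Y\Phi_{\cdot l}$ satisfies $|y|\le|Y|$. The coefficients of the other rows of $\Lambda$ do not depend on $\sigma$.

Use independent entries of $\Lambda$, uniform on $[-b,b]$ with transform $U$. Under $\vartheta_\sigma$ only, add a function $g_l$ to the density of $\Lambda_{1l}$. Put $M'=\lceil M/d_l\rceil$. For each $|i|\le M'$, we require the derivatives of orders $0,\dots,j-1$ of $\widehat g_l$ at $d_li$ to equal those of
$$f_i(z)=U\big(d_li+(1+\rho)(z-d_li)\big)-U(z).$$

Take $g_0$ for degree $D=(2M'+1)j$. On the disc of radius $d_l/3$ around $d_li$, we have $|f_i|\le\rho C^M$ and $|\widehat g_0|\ge1/2$. The latter follows from $\widehat g_0(z)=(\sinh\zeta/\zeta)^{D+2}$, where $\zeta=bz/(D+2)$, and from $|\sinh\zeta/\zeta|\ge|\sin(\operatorname{Im}\zeta)/\operatorname{Im}\zeta|$.

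With $\Omega(z)=\prod_{|i|\le M'}(z-d_li)^j$, Hermite's formula gives the required real interpolant:
$$P(z)=\sum_{|i|\le M'}\frac1{2\pi\mathrm i}\oint_{|\zeta-d_li|=d_l/3}\frac{f_i(\zeta)}{\widehat g_0(\zeta)}\,\frac{\Omega(\zeta)-\Omega(z)}{\Omega(\zeta)(\zeta-z)}\,d\zeta .$$
On these circles $|\Omega|\ge(M'/C)^D$, and on $|z|=D$ we have $|\Omega|\le(2D)^D$. By (11), the resulting $g_l$ satisfies $\|g_l\|_\infty\le\rho(Cj)^D=o(1)$ when $C_2$ is large. The condition at $i=0$ gives $\int g_l=0$.

For $|Y|=k\le M$, Taylor's theorem now gives
$$|(U+\widehat g_l)(d_li+\sigma y)-U(d_li+\sigma(1+\rho)y)|\le C^k(C\sigma k)^j/j!\le C^k/T.$$
The prior moments factor over the entries of $\Lambda$, so $e_k\le C^k/T$ for $k\le M$. The sum in (10) is thus at most $T^{-1+o(1)}$. The risk is at least
$$c\sigma\rho\ge\exp\{-CL\sqrt{\log\log L/\log L}\}.$$

(b) Use the notation of S.1, with constants depending on $\vartheta$, and assume $\epsilon>0$. Since $\vartheta$ is rational, $\mathcal L^\perp$ has a fixed basis in $\Gamma$. By (4), some basis element $Z$ satisfies $\int\langle X,Z\rangle^2dG'\ge c\epsilon^2$.

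On the support of $G'$, we have $\langle X,Z\rangle=\epsilon\xi(X)$, where
$$\xi(X)=\epsilon^{-1}\langle X,\Theta'\Theta'^\top Z\Phi'\Phi'^\top\rangle$$
is a linear function of bounded norm. By (5), for any fixed $c_0>0$ there is a polynomial $Q$ in the $\lambda_{ij}$, of bounded degree and with bounded coefficients, such that $|Q-\xi|\le c_0$.

Write $Z=Z_+-Z_-$ with count matrices $Z_\pm$. The polynomial $Q\,(e^{\langle X,Z_+\rangle}-e^{\langle X,Z_-\rangle})$ vanishes on the support of $G$. Its integral under $G'$ is at least $c\epsilon\int\xi^2dG'-Cc_0\epsilon$, which is at least $c'\epsilon$ for small $c_0$. By (3), $\epsilon\le C\eta$, and (2) completes the proof. ∎

## References

Aka, M., Breuillard, E., Rosenzweig, L. and de Saxcé, N. (2018). Diophantine approximation on matrices and Lie groups. *Geom. Funct. Anal.* 28.

Andersen, E. B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. *J. R. Stat. Soc. B* 32.

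Arroyo, J., Athreya, A., Cape, J., Chen, G., Priebe, C. E. and Vogelstein, J. T. (2021). Inference for multiple heterogeneous networks with a common invariant subspace. *J. Mach. Learn. Res.* 22.

Berry, M. V. and Popescu, S. (2006). Evolution of quantum superoscillations and optical superresolution without evanescent waves. *J. Phys. A* 39.

Beurling, A. (1989). *Collected Works, Vol. 2: Harmonic Analysis.* Birkhäuser.

Bonhomme, S., Jochmans, K. and Weidner, M. (2026). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Chamberlain, G. (2010). Binary response models for panel data: identification and information. *Econometrica* 78.

Coman, D. and Poletsky, E. A. (2010). Polynomial estimates, exponential curves and Diophantine approximation. *Math. Res. Lett.* 17.

Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. arXiv:2301.13736.

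Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.

Hausman, J., Hall, B. H. and Griliches, Z. (1984). Econometric models for count data with an application to the patents–R&D relationship. *Econometrica* 52.

He, Y., Sun, J., Tian, Y., Ying, Z. and Feng, Y. (2025). Semiparametric modeling and analysis for longitudinal network data. *Ann. Statist.* 53.

Hoff, P. D., Raftery, A. E. and Handcock, M. S. (2002). Latent space approaches to social network analysis. *J. Amer. Statist. Assoc.* 97.

Johnstone, I. M. and Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. *Ann. Statist.* 32.

Kleinbock, D. Y. and Margulis, G. A. (1998). Flows on homogeneous spaces and Diophantine approximation on manifolds. *Ann. of Math.* 148.

Liu, Z., Xu, G. and Zhang, H. (2026). Unfolding and fusion: debiased inference for generalized multilayer latent space models. arXiv:2602.19129.

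Nevai, P. and Totik, V. (1986). Weighted polynomial inequalities. *Constr. Approx.* 2.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.

Wolfowitz, J. (1957). The minimum distance method. *Ann. Math. Statist.* 28.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62.

Xie, F. and Huang, H.-H. (2026). Subspace inference for multilayer latent space networks: intrinsic geometry and one-step estimator. arXiv:2611.26985.

Zhang, X., Xue, S. and Zhu, J. (2020). A flexible latent space model for multilayer networks. *Proc. ICML.*
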